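# The price of input-output data: Exponential lower bounds for Koopman dictionaries that are fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based output-feedback design applies a dictionary of observables to a window of past inputs and outputs. We show that a dictionary chosen without knowledge of the plant may have to be exponentially large, even if the plant is bilinear. For every $q\ge1$ and $\rho\in(0,1]$, we construct $2^q$ bilinear plants of order $n=O(q)$ with one bounded input and two outputs. They are uniformly observable, with condition number polynomial in $n/\rho$. If the state is measured, the identity dictionary is exact, and a quadratic Lyapunov function certifies a region of attraction of radius $1/n$. In contrast, a dictionary of $N$ arbitrary functions of arbitrarily many delays yields a quadratic certificate of radius $\rho$ for at most $N^4$ of the plants. Similar bounds hold for prediction and for rational controllers of a given degree. Conversely, for any $M$ of the plants, a tailored dictionary of size $O(nM)$ restores the radius $1/n$.

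**Keywords:** Koopman operator; Input-output data; Bilinear systems; Lower bounds; Sign-rank.

## 1. Introduction

Koopman-based control replaces a nonlinear system by a surrogate that is bilinear in the input and a vector of observables, called the dictionary (Iacob et al., 2024). If the residual of the surrogate is proportionally bounded, robust design gives closed-loop guarantees (Strässer et al., 2024). Strässer et al. (2026) recently carried this approach over to input-output data. They invert the observability map of a uniformly observable plant, which turns a window of past inputs and outputs into a state. They then lift this window and compute a rational controller together with a quadratic Lyapunov function. Since the cost of the design grows quickly with the dictionary size, they propose order reduction as future work. They also ask whether one should bilinearize before passing to the window.

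Several limitations of Koopman models are known. Shang et al. (2026) and Heeg and Worthmann (2026) restrict the systems with an exact linear lifting, and Katayama and Susuki (2026) give conditions for bilinear liftings. Hanna et al. (2026) show that quadratic control Lyapunov functions are restrictive for homogeneous bilinear models in continuous time. Krishnan and Deka (2026) give two closed-loop systems that have exact dictionaries individually, but no shared one of the same size. These results concern functions of the state and do not quantify the cost of not measuring it.

For bilinear plants, the standard input-output regressors grow exponentially with the window length (Favoreel et al., 1999; Verdult and Verhaegen, 2005; Sattar et al., 2025, 2026). This is a property of one particular dictionary. It leaves open whether other observables, more delays, or a smaller operating region remove the growth. In learning theory, lower bounds against all fixed feature maps are classical (Barron, 1993; Ben-David et al., 2002; Forster, 2002), and we use these tools. The difficulty is to realize a hard function in a plant that is well conditioned for every input, at small amplitudes, and such that no window length helps.

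In this paper, we construct such plants and obtain three results.

- Two scalar bilinear plants can fail to share an exact dictionary, whatever its size and the window length (Proposition 4.1).
- For a family of well-conditioned bilinear plants of order $n$, a common dictionary needs size $2^{\Omega(n)}$ to give quadratic certificates for a prescribed small region. The same holds for prediction with inverse-polynomial error, and for the number of numerator coefficients of a rational controller (Theorem 4.2).
- For this family, a dictionary of size $O(n)$ per plant suffices (Theorem 4.6). Hence the exponential order is correct, and it disappears if the dictionary may depend on the plant.

To our knowledge, this is the first exponential separation between state-based and input-output Koopman control that covers all dictionaries and all window lengths. The result is a worst-case statement, and we do not optimize its constants.

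The remainder is organized as follows. Section 2 fixes the setting and recalls two tools. Section 3 constructs the plants and analyzes their input-output behavior. Section 4 contains the lower and upper bounds, and Section 5 concludes.

## 2. Problem setting and background

Section 2.1 defines what a dictionary is asked to achieve. Section 2.2 recalls the facts used in the proofs.

### 2.1 Problem setting

We consider plants $x_{t+1}=f(x_t,u_t)$, $y_t=h(x_t,u_t)$ with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $u_t\in\mathbb U=[-1,1]$. Norms without a subscript are Euclidean or spectral. For a delay length $L$, the *window*, or extended state, is
$$\xi_t=(u_{t-L},\dots,u_{t-1},y_{t-L},\dots,y_{t-1}).$$
The observability map $\mathcal O_L(x_0,\mathbf u)$ stacks $y_0,\dots,y_{L-1}$. Assumption 3.1 of Strässer et al. (2026) requires an $\alpha>0$ with
$$\|\mathcal O_L(x,\mathbf u)-\mathcal O_L(x',\mathbf u)\|\ge\alpha\|x-x'\|\qquad\text{for all }\mathbf u\in\mathbb U^L. \tag{2.1}$$

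A *dictionary* of size $N$ is a map $\Psi:\mathbb R^{L(1+p)}\to\mathbb R^N$ whose first components are $\xi$. Our lower bounds assume no regularity of $\Psi$. A *surrogate* is a triple $(A,B_0,\tilde B)$, and its residual $r_t$ is defined by
$$\Psi(\xi_{t+1})=A\Psi(\xi_t)+B_0u_t+u_t\tilde B\Psi(\xi_t)+r_t. \tag{2.2}$$
The dictionary is *exact* for a plant if some surrogate has zero residual along all its trajectories.

A *history* is a trajectory segment $x_{t-L},\dots,x_t$ with inputs $u_{t-L},\dots,u_{t-1}\in\mathbb U$. Its *size* is the largest absolute value of an entry of these states and inputs.

**Definition 2.1.** Fix a plant, a dictionary $\Psi$, and a radius $\rho>0$.

1. $\Psi$ *predicts with error $\tau$ at radius $\rho$* if some surrogate has $\|r_t\|\le\tau$ whenever a history of size at most $\rho$ is continued with $|u_t|\le\rho$.
2. $\Psi$ *stabilizes radius $\rho$ with degree $D$* if some feedback $u=\phi(\xi)P(\Psi(\xi))$ keeps the input in $\mathbb U$ and the state bounded after every history of size at most $\rho$. Here $P$ is a polynomial of degree at most $D$, and $\phi$ is any positive function.
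3. $\Psi$ *certifies radius $\rho$* if there is a set $\Omega=\{\xi:\Psi(\xi)^\top Q\Psi(\xi)\le c\}$ with two properties. It contains the window of every history of size at most $\rho$. Every history whose window lies in $\Omega$ has a bounded continuation with inputs in $\mathbb U$.

These are weak forms of the guarantees in Strässer et al. (2026, Theorem 4.7 and Corollary 4.8). Their controller has the form in item 2, and their region of attraction has the form in item 3. If that region contains the windows of all histories of size at most $\rho$, both items hold for histories in their state set. When we use one dictionary for several plants, the surrogate, the controller, and $\Omega$ may all depend on the plant in any way.

### 2.2 Background on sign matrices and cascades

For $\theta,a\in\{0,1\}^q$, let $\chi_\theta(a)=(-1)^{\theta^\top a}$. For a set $\Theta$ of $M$ values of $\theta$, let $X_\Theta$ be the $M\times2^q$ matrix with entries $\chi_\theta(a)$. Its rows are orthogonal, so its $M$ singular values equal $2^{q/2}$.

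**Lemma 2.2.** *Let $R$ be a real $M\times2^q$ matrix.*

*(a) If every entry of $R$ is nonzero and has the sign of the corresponding entry of $X_\Theta$, then $M\le(\operatorname{rank}R)^2$.*

*(b) If every entry of $R-X_\Theta$ has modulus at most $1/2$, then $M\le2\operatorname{rank}R$.*

*Proof.* Forster (2002) proved that a real matrix with the sign pattern $X\in\{\pm1\}^{M\times M'}$ has rank at least $\sqrt{MM'}/\|X\|$. This gives (a). For (b), the Eckart–Young theorem gives $(M-\operatorname{rank}R)2^q\le\|R-X_\Theta\|_F^2\le M2^q/4$. ∎

We call a positive definite quadratic form $V$ *contracting* if there is a $\kappa<1$ such that $V(\zeta)\le1$ implies $V(\zeta^+)\le\kappa V(\zeta)$ for every possible successor $\zeta^+$. The following cascade argument is standard.

**Lemma 2.3.** *Let $V$ be contracting for $\zeta_1$. Suppose that $\zeta_2^+=S\zeta_2+\phi$, where $S$ is nilpotent and $\|\phi\|\le C\|\zeta_1\|$ whenever $V(\zeta_1)\le1$. Then there is a positive definite form $W$ such that $V(\zeta_1)+\eta W(\zeta_2)$ is contracting for all small $\eta>0$.*

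*Proof.* The form $W(\zeta)=\sum_{j\ge0}4^j\|S^j\zeta\|^2$ satisfies $W(S\zeta)\le W(\zeta)/4$. Hence $W(\zeta_2^+)\le W(\zeta_2)/2+C'V(\zeta_1)$ for some $C'$ whenever $V(\zeta_1)\le1$. It suffices that $\kappa+\eta C'<1$. ∎

## 3. Input-output behavior of a family of bilinear systems

Each plant consists of an unstable linear delay loop and a sensor whose coefficients are a filtered version of the input. The input-dependent part of the first sensor channel is skew-symmetric after rescaling, which is the key to observability for every input. Suitable periodic inputs then turn the inverse of the sensor into a parity function.

Fix $q\ge1$ and $\rho\in(0,1]$, and set
$$\ell=4q+4,\qquad T=4\ell,\qquad n=8T=128(q+1),$$
$$\lambda=\frac4\rho,\quad \gamma=\lambda^{1/T},\quad \varepsilon=\frac1{2\lambda^3},\quad \nu=16\lambda\ell,\quad \delta=\frac{\varepsilon^2}{2\ell^2},\quad \sigma=\frac{\delta\varepsilon}{\nu}.$$
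For $\theta\in\{0,1\}^q$, define the filter $v_t=\sum_jc_ju_{t-j}$ by
$$c_0=\frac1\nu,\qquad c_{\ell+4i-2}=-\frac{4\theta_i}\nu,\qquad c_{\ell+4i-1}=-\frac{2\theta_i}\nu\qquad(i=1,\dots,q).$$
All other $c_j$, $j\in\mathbb Z$, are zero. Thus $\sum_j|c_j|\le(1+6q)/\nu\le1/(8\lambda)$.

The loop has the state $\mathbf w_t=(w_t,\dots,w_{t+2T-1})$, with dynamics and read-out
$$w_{t+2T}=\lambda^2(w_t-u_t),\qquad s_t=w_{t+T}-w_t. \tag{3.1}$$
The sensor has the states $d_t^0,\dots,d_t^{3T-1}\in\mathbb R^2$. With $d^j_t=0$ for $j\ge3T$, it obeys
$$d^j_{t+1}=d_t^{j+1}+g_t^j,\qquad y_t=d_t^0, \tag{3.2}$$
where
$$g_t^j=\begin{bmatrix}\sigma\mathbf 1_{\{j=0\}}s_t+u_t\,(\gamma^{-1}c_js_{t+j+1}-\gamma c_{j-1}s_{t+j-1})\\ u_t\,(\lambda^{-2}c_js_{t+j}-c_{j-2T}s_{t+j-2T})\end{bmatrix}.$$
Only $s_t,\dots,s_{t+2\ell}$ occur with nonzero coefficients, and these are linear in $\mathbf w_t$. Hence (3.1) and (3.2) define a bilinear plant $\Sigma_\theta$ with state $x_t=(\mathbf w_t,d_t)\in\mathbb R^n$ and a linear output map. We denote its transition map by $f_\theta$.

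Unrolling (3.2) gives
$$y_t=d_0^t+\sum_{j=0}^{t-1}g^j_{t-1-j}. \tag{3.3}$$
For $t\ge3T$, and for all $t$ on a trajectory defined on $\mathbb Z$, this becomes
$$y_{t+1,1}=\sigma s_t+\gamma^{-1}v_ts_{t+1}-\gamma v_{t-1}s_{t-1},\qquad y_{t+1,2}=\lambda^{-2}v_ts_t-v_{t-2T}s_{t-2T}. \tag{3.4}$$
For $u_t\in\mathbb U$, there are constants $m_j\ge0$ with
$$\|g_t^j\|_\infty\le m_j\|\mathbf w_t\|_\infty,\qquad \sum_jm_j\le2\sigma+2(\lambda+3)\sum_j|c_j|\le1. \tag{3.5}$$

We first verify (2.1).

**Proposition 3.1 (Uniform observability).** *Let $L=6T$ and $\Lambda=\sqrt{12T}\,\lambda^6$. For all $\theta$, all $\mathbf u\in\mathbb U^L$, and all $x,x'\in\mathbb R^n$,*
$$\frac{\sigma}{2+\Lambda}\|x-x'\|\le\|\mathcal O_L(x,\mathbf u)-\mathcal O_L(x',\mathbf u)\|\le(1+\Lambda)\|x-x'\|.$$
*Moreover, $\mathcal O_L(\cdot,\mathbf u)$ is injective for every $\mathbf u\in\mathbb R^L$.*

*Proof.* In this proof, $w,s,d,y$ denote differences between two trajectories with the same input, and $\mathbf y=(y_0,\dots,y_{L-1})$. The differences satisfy (3.3)–(3.5) and $w_{t+2T}=\lambda^2w_t$. Thus $\tilde s_t=\gamma^{-t}s_t$ is $2T$-periodic. Let $\|\tilde s\|$ be its norm over one period, and put $J_t=v_t\tilde s_t\tilde s_{t+1}$. By (3.4),
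$$\gamma^{-t}y_{t+1,1}\tilde s_t=\sigma\tilde s_t^2+J_t-J_{t-1},\qquad J_{5T}-J_{3T}=\lambda^{-3}y_{5T+1,2}\,\tilde s_{3T+1}. \tag{3.6}$$
Summing the first identity over $t=3T+1,\dots,5T$ and using the second yields $\sigma\|\tilde s\|^2\le2\lambda^{-3}\|\mathbf y\|\|\tilde s\|$. Hence
$$\|(s_0,\dots,s_{2T-1})\|\le\lambda^2\|\tilde s\|\le\frac{2\|\mathbf y\|}{\lambda\sigma}.$$
Next, $w_t=(s_t+s_{t+T})/(\lambda^2-1)$ and $w_{t+T}=w_t+s_t$. This map from $(s_t,s_{t+T})$ to $(w_t,w_{t+T})$ has norm at most $2$. Since $\lambda\ge4$, we obtain $\|\mathbf w_0\|\le\|\mathbf y\|/\sigma$. No bound on the input has been used, so injectivity for all real inputs follows from (3.3).

Now let $\mathbf u\in\mathbb U^L$. We have $|w_t|\le\lambda^6\|\mathbf w_0\|$ for $t<8T$. Therefore (3.3) and (3.5) give $\|\mathbf y-(d_0,0)\|\le\Lambda\|\mathbf w_0\|$. This proves the upper bound. It also gives $\|\mathbf w_0\|+\|d_0\|\le\|\mathbf y\|+(1+\Lambda)\|\mathbf y\|/\sigma$, which proves the lower bound. ∎

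The condition number of the observability map is thus polynomial in $n/\rho$. The plants are also easy to control if the state is known. For later use, we append a window to the state and regard it as a shift register fed by $u$ and $y$.

**Proposition 3.2 (State feedback).** *Let $0\le L\le6T+1$ and $\zeta=(\xi,x)$, where $L=0$ means $\zeta=x$. Apply the linear feedback $u_t=w_t$.*

*(a) If $\|x_0\|_\infty\le1$, the input stays in $\mathbb U$ and $x_{5T}=0$.*

*(b) There is a contracting form $V$, independent of $\theta$, such that $|u|\le1$ whenever $V(\zeta)\le1$, and $V(\zeta)\le4/5$ whenever $\|\zeta\|_\infty\le1/n$.*

*Proof.* The feedback feeds zeros into the loop. The loop is therefore empty after $2T$ steps, and the sensor is empty after $3T$ more. The inputs are the entries of $\mathbf w_0$ followed by zeros. This proves (a).

For (b), consider $\zeta_1=(u_{t-L},\dots,u_{t-1},w_t,\dots,w_{t+2T-1})$. This vector has at most $n+1$ entries. In each step it is shifted to the left, and a zero enters. Hence $V_1=\sum_ii\,\zeta_{1,i}^2$ is contracting, and $V_1\le1$ implies $|u|\le1$. On the box of radius $1/n$, we have $V_1\le(n+1)(n+2)/(2n^2)\le3/4$. The stored outputs and $d$ form a shift register driven by the $g^j_t$. By (3.5), Lemma 2.3 applies with $C=2$, and a small $\eta$ gives the claim. ∎

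The next result is the core of the construction. One input-output sequence is produced by all $2^q$ plants, while their states encode a parity.

**Proposition 3.3 (Common trajectories).** *Let $a\in\{0,1\}^q$, and let $\beta_0,\beta_1$ be real numbers with $\beta=\max(|\beta_0|,|\beta_1|)\le1$. There is a sequence $(u_t,y_t)_{t\in\mathbb Z}$, with $T$-periodic $u$, $|u_t|\le\rho/2$, and $u_\ell=0$, that is generated by every plant $\Sigma_\theta$. With $\bar w=\beta_0+\beta_1\chi_\theta(a)$, the corresponding trajectory of $\Sigma_\theta$ satisfies*
$$|w_\ell-\bar w|\le\varepsilon\beta,\qquad \|x_t\|_\infty\le\lambda|\bar w|+\rho/2\quad\text{for all }t\le\ell.$$
*Moreover, $v_\ell=0$ and $s_\ell=(\lambda-1)w_\ell$.*

*Proof.* We choose the input, solve the resulting sensor equation, and then build the trajectory.

*Step 1: The input.* On the period $-\ell\le t<3\ell$, set $u_{-\ell}=\varepsilon$, set $u_t=\varepsilon b_t$ for $1\le t\le\ell$, and set $u_t=0$ otherwise. Here $b_1=1$,
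$$(b_{4i-2},b_{4i-1},b_{4i},b_{4i+1})=(6-3a_i,\ 3,\ 1,\ 2-a_i)\qquad(i=1,\dots,q),$$
and $(b_{\ell-2},b_{\ell-1},b_\ell)=(1,\varepsilon,0)$. Then $|u_t|\le6\varepsilon\le\rho/2$.

Let $0\le t\le\ell$. If $j\ne0$ and $c_j\ne0$, then $t-j\in(-2\ell,0)$. In this interval the input is nonzero only at time $-\ell$. Hence $v_t=c_0u_t+\varepsilon c_{\ell+t}$. We write $v_t=(\varepsilon/\nu)k_t$. Then $k_0=k_\ell=0$, and for $t\geq 1$ we have $k_t=b_t$ except for
$$k_{4i-2}=6-4\theta_i-3a_i,\qquad k_{4i-1}=3-2\theta_i.$$
Checking the four values of $(\theta_i,a_i)$ shows that
$$6-4\theta_i-3a_i=(-1)^{\theta_ia_i}(3-2\theta_i)(2-a_i). \tag{3.7}$$

*Step 2: The sensor equation.* Define the skew-symmetric $\ell\times\ell$ matrix $K$ by $(Ke)_t=k_te_{t+1}-k_{t-1}e_{t-1}$. Its odd rows and even columns form a lower bidiagonal matrix $\Gamma$, with diagonal $k_1,k_3,\dots,k_{\ell-1}$ and subdiagonal $-k_2,-k_4,\dots,-k_{\ell-2}$. Its even rows and odd columns form $-\Gamma^\top$, and all other entries vanish. For $i\ge j$,
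$$(\Gamma^{-1})_{ij}=\frac{\pi_i}{\pi_j\,k_{2j-1}},\qquad\text{where }\pi_i=\prod_{l=2}^i\frac{k_{2l-2}}{k_{2l-1}}.$$
By (3.7), for $i=1,\dots,q$,
$$\pi_{2i}=(-1)^{\theta_ia_i}(2-a_i)\,\pi_{2i-1},\qquad \pi_{2i+1}=(-1)^{\theta_ia_i}\pi_{2i-1}.$$
Thus $1\le|\pi_i|\le2$ for $i<\ell/2$, and $\pi_{\ell/2}=\chi_\theta(a)/\varepsilon$. The diagonal entries of $\Gamma$ are at least $1$, except for $k_{\ell-1}=\varepsilon$. Consequently, every entry of $\Gamma^{-1}$ has modulus at most $1/\varepsilon$, and $\|K^{-1}\|=\|\Gamma^{-1}\|\le\ell/\varepsilon$.

Let $\varphi\in\mathbb R^\ell$ have the entries $\varphi_1=\varepsilon\beta_1$ and $\varphi_{\ell-1}=\varepsilon\beta_0$, and zeros elsewhere. Then $e=K^{-1}\varphi$ has $e_\ell=\bar w$ and $|e_t|\le2\varepsilon\beta$ for $t<\ell$. In particular, $\|e\|\le2\beta\sqrt\ell$. Skew-symmetry gives $\|(K+\delta I)z\|\ge\|Kz\|$ for all $z$. Hence $\hat e=(K+\delta I)^{-1}\varphi$ satisfies
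$$\|\hat e-e\|=\delta\|(K+\delta I)^{-1}e\|\le\delta\cdot\frac\ell\varepsilon\cdot2\beta\sqrt\ell\le\varepsilon\beta. \tag{3.8}$$

*Step 3: The trajectory.* Extend $\hat e$ and $\varphi$ by zeros to $\{1,\dots,T\}$, and then $T$-periodically. Set
$$w_t=\frac{\lambda^2}{\lambda^2-1}u_t+\gamma^{t-\ell}\hat e_t,\qquad d_t^j=\sum_{i\ge0}g^{j+i}_{t-1-i}.$$
These sequences satisfy (3.1) and (3.2) on $\mathbb Z$, with $s_t=(\lambda-1)\gamma^{t-\ell}\hat e_t$. Since $v$ is $T$-periodic, (3.4) gives $y_{t+1,2}=0$ and
$$y_{t+1,1}=(\lambda-1)\gamma^{t-\ell}\big(\sigma\hat e_t+v_t\hat e_{t+1}-v_{t-1}\hat e_{t-1}\big)=(\lambda-1)\gamma^{t-\ell}\frac\varepsilon\nu\varphi_t.$$
For $1\le t\le\ell$, the last equality is $(K+\delta I)\hat e=\varphi$. For $\ell<t\le T$, both sides vanish because $v_\ell=v_T=0$. Thus neither $u$ nor $y$ depends on $\theta$.

*Step 4: The bounds.* We have $w_\ell=\hat e_\ell$, so (3.8) gives the first estimate. Now let $t<\ell+2T$. If $t\equiv\ell \pmod T$, then $t\le\ell+T$ and $|w_t|\le\lambda(|\bar w|+\varepsilon)\le\lambda|\bar w|+\rho/2$. Otherwise $|\hat e_t|\le3\varepsilon$, and
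$$|w_t|\le7\varepsilon+3\lambda^2\varepsilon\le4\lambda^2\varepsilon=\rho/2.$$
This bounds $\mathbf w_t$ for all $t\le\ell$. By (3.5), the same bound holds for $d_t$. ∎

These trajectories extend into the infinite past. No window, however long, reveals which plant produced them.

## 4. Dictionary size in Koopman-based output-feedback design

Section 4.1 treats exact dictionaries. Section 4.2 allows residuals and contains the main result, and Section 4.3 gives the converse.

### 4.1 Exact dictionaries

For exact surrogates, as in Assumption 4.1 of Strässer et al. (2026), two scalar plants with a bilinear output map already give an obstruction.

**Proposition 4.1.** *Consider the two plants*
$$x_{t+1}=u_t-\tfrac\theta2u_tx_t,\qquad y_t=x_t+\tfrac\theta2u_tx_t,\qquad\theta\in\{0,1\},$$
*on the invariant interval $[-2,2]$. Each satisfies (2.1) with $L=1$ and $\alpha=1/2$, and each has an exact dictionary of size $3$. No dictionary, of any size and any delay length, is exact for both.*

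*Proof.* Observability follows from $1+\theta u/2\ge1/2$. For $L=1$, the state
$$x_t=u_{t-1}-\frac{\theta u_{t-1}y_{t-1}}{2+\theta u_{t-1}}$$
is a function of $\xi_t$, and the dictionary $(\xi_t,x_t)$ is exact.

Suppose that $\Psi$ is exact for both plants. For $a\in\mathbb U$, let $a\mathbf 1$ be the window with all entries equal to $a$. Under the constant input $a$, plant $0$ reaches this window from rest in $L+1$ steps. Iterating (2.2) shows that $\Psi(a\mathbf 1)$ is polynomial in $a$.

Plant $1$ produces the same window at its equilibrium $x=2a/(2+a)$. If we now apply $u=0$, the output is $2a/(2+a)$. By exactness, this output is an entry of $A\Psi(a\mathbf 1)$ for a fixed matrix $A$. It would therefore be a polynomial in $a$ on $[-1,1]$, which it is not. ∎

### 4.2 Dictionaries with residuals

We return to the plants $\Sigma_\theta$ and drop exactness. Put $\tau=\varepsilon^2/(4\lambda\nu)=(\rho/4)^8/(8n)$.

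**Theorem 4.2 (Lower bounds).** *Let $q\ge1$ and $\rho\in(0,1]$. Let $\Psi$ be any dictionary of size $N$, with any delay length $L\ge1$. Among the $2^q$ plants $\Sigma_\theta$, the dictionary $\Psi$*

*(i) predicts with error $\tau$ at radius $\rho$ for at most $2N$ plants;*

*(ii) stabilizes radius $\rho$ with degree $D$ for at most $\binom{N+D}{D}^2$ plants;*

*(iii) certifies radius $\rho$ for at most $N^4$ plants.*

*Proof.* In each part, let $\Theta$ be the set of plants with the stated property, and let $M=|\Theta|$. We use the following consequence of (3.1):
$$|w_t|\ge3/2\ \text{ and }\ u_t\in\mathbb U\quad\Longrightarrow\quad|w_{t+2T}|\ge\lambda^2|w_t|/3\ge5|w_t|. \tag{4.1}$$
Thus no admissible input keeps the state bounded once a loop entry reaches $3/2$ in modulus.

(i) Apply Proposition 3.3 with $\beta_0=0$ and $\beta_1=\varepsilon$, and change $u_\ell$ from $0$ to $\varepsilon$. This does not affect $y_\ell$. Hence the window $\xi^a$ at time $\ell+1$ does not depend on $\theta$. The new loop entry $\lambda^2(w_\ell-\varepsilon)$ has modulus at most $3\lambda^2\varepsilon\le\rho$. Together with (3.5), this shows that the history ending at time $\ell+1$ has size at most $\rho$.

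Now $v_\ell=\varepsilon/\nu$ and $v_{\ell-2T}=0$. By (3.4),
$$y_{\ell+1,2}=\bar\tau\,\frac{w_\ell}\varepsilon,\qquad \bar\tau=\frac{(\lambda-1)\varepsilon^2}{\lambda^2\nu}\ge3\tau,\qquad\Big|\frac{w_\ell}\varepsilon-\chi_\theta(a)\Big|\le\varepsilon.$$
Continue with $u_{\ell+1}=0$. Since $y_{\ell+1,2}$ is an entry of $\Psi(\xi_{\ell+2})$, each $\theta\in\Theta$ has a row vector $A_\theta$ with $|A_\theta\Psi(\xi^a)-y_{\ell+1,2}|\le\tau$ for all $a$. The matrix with entries $A_\theta\Psi(\xi^a)/\bar\tau$ has rank at most $N$. It differs from $X_\Theta$ by at most $1/3+\varepsilon\le1/2$ in each entry. Lemma 2.2(b) gives $M\le2N$.

(ii) Take $\beta_0=0$ and $\beta_1=2/\lambda^2$, and let $\xi^a$ be the common window at time $\ell$. For every plant, the history has size at most $2/\lambda+\rho/2=\rho$, and $\chi_\theta(a)w_\ell\ge3/(2\lambda^2)$. If the controller chooses $\chi_\theta(a)u_\ell\le0$, then $|w_{\ell+2T}|\ge3/2$, and it fails by (4.1).

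Hence, for $\theta\in\Theta$, the controller polynomial $P_\theta$ satisfies $\chi_\theta(a)P_\theta(\Psi(\xi^a))>0$ for all $a$. Expanding in monomials shows that the matrix with entries $P_\theta(\Psi(\xi^a))$ has rank at most $\binom{N+D}D$. Lemma 2.2(a) gives the claim.

(iii) Take $\beta_0=1$ and $\beta_1=-1$, and let $\xi^a$ be the common window at time $\ell$. Let $\theta\in\Theta$ have the certified set $\Omega_\theta$, defined by $Q_\theta$ and $c_\theta$. If $\chi_\theta(a)=1$, then $\bar w=0$ and the history has size at most $\rho/2$. Thus $\xi^a\in\Omega_\theta$. If $\chi_\theta(a)=-1$, then $w_\ell\ge2-\varepsilon$, and (4.1) gives $\xi^a\notin\Omega_\theta$.

For a sufficiently small $\eta>0$, the matrix with entries
$$c_\theta+\eta-\Psi(\xi^a)^\top Q_\theta\Psi(\xi^a)$$
therefore has the sign pattern $X_\Theta$. Since $N\ge3$, its rank is at most $1+N(N+1)/2\le N^2$. Lemma 2.2(a) gives $M\le N^4$. ∎

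A dictionary that serves the whole family thus needs, respectively,
$$N\ge2^{q-1},\qquad\binom{N+D}D\ge2^{q/2},\qquad N\ge2^{q/4}.$$
Part (iii) does not depend on the data, the error bound, the multipliers, or the controller. Part (ii) does not depend on any certificate. The proof uses only histories of size at most $12/\rho$, so it also applies if histories are confined to a compact state set containing that box.

Part (i) limits the proportional bound $\|r\|\le c_{\Psi,\xi}\|\Psi(\xi)\|+c_{\Psi,u}|u|$ in Assumption 4.2 of Strässer et al. (2026). If $\|\Psi(\xi)\|\le L_\Psi\|\xi\|$, then for all but $2N$ plants the constants must satisfy $\sqrt{3L}\,L_\Psi c_{\Psi,\xi}+c_{\Psi,u}>\tau$.

**Remark 4.3.** Random features and fixed kernels are also limited. If a dictionary of size $N$ is drawn independently of the plant, averaging (iii) shows that some plant is certified with probability at most $N^42^{-q}$. If the features lie in the unit ball of a Hilbert space, the predictors in the proof of (i) satisfy $\langle A_\theta,2^{-q}\sum_a\chi_\theta(a)\Psi(\xi^a)\rangle\ge\tau$. Bessel's inequality then gives $\|A_\theta\|\ge\tau\sqrt M$ for some $\theta\in\Theta$.

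**Remark 4.4.** The lower bound comes from inverting the observability map, and not from the familiar $2^L$ Volterra terms. For a fixed initial state, each output of a bilinear plant is a multi-affine function $F$ of the inputs. Suppose that $|F|\le C$ on $\mathbb U^L$ and $\rho\le1/L$. By Parseval's identity on $\{\pm1\}^L$ and the Cauchy–Schwarz inequality, dropping all terms of degree above $D$ changes $F$ on $[-\rho,\rho]^L$ by at most
$$C\Big(\sum_{j>D}\tbinom Lj\rho^{2j}\Big)^{1/2}\le2C\rho^{(D+1)/2}.$$
If $C$ and the inverse tolerance are polynomial in $1/\rho$, a constant degree suffices. In this regime the forward map needs only $L^{O(1)}$ monomials.

**Remark 4.5.** Parts (ii) and (iii) remain true if the second output and its states are deleted. The resulting single-input single-output plants still satisfy (2.1) for a longer window. Indeed, if the output difference vanishes, summing the first identity in (3.6) over $m$ periods gives $m\sigma\|\tilde s\|^2\le\|\tilde s\|^2$ for inputs in $\mathbb U$. For $m>1/\sigma$ this proves injectivity, and compactness of $\mathbb U^L$ gives $\alpha>0$. We do not claim polynomial conditioning for this variant.

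### 4.3 Plant-dependent dictionaries

We now show that a dictionary listing the state reconstructions of $M$ plants serves all of them. Some care is needed, because the reconstruction for one plant need not evolve bilinearly along trajectories of another. One additional delay and two scales resolve this.

**Theorem 4.6 (Upper bound).** *Let $\Theta$ be any set of $M\ge1$ of the plants $\Sigma_\theta$, and let $L=6T+1$. There is a smooth dictionary with $\Psi(0)=0$ and $N\le5nM$ with the following property. For each $\theta\in\Theta$, there are a surrogate, a constant $c\ge0$, a linear feedback $\mu$, and a positive definite quadratic form $V$ on $\mathbb R^N$ such that:*

*(a) After every history and for every $u\in\mathbb U$, the residual satisfies $\|r\|\le c(\|\Psi(\xi)\|+|u|)$.*

*(b) $|\mu(z)|\le1$ whenever $V(z)\le1$, and $V$ is contracting for the surrogate under $u=\mu(z)$ and all residuals with $\|r\|\le c(\|z\|+|u|)$.*

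*(c) $\Psi$ certifies radius $1/n$ through the set $\{V(\Psi(\xi))\le1\}$. It also stabilizes radius $1$ with degree $1$, and predicts with error $\tau$ at radius $1$.*

*If $M=1$, one can take $c=0$.*

*Proof.* For fixed inputs, the outputs and the final state of a segment of length $6T$ are affine in its initial state. The coefficients are polynomial in the inputs. By Proposition 3.1, the output matrix has full column rank for all real inputs. Its pseudoinverse therefore yields a smooth map $R_\theta$ that returns the final state from a window of length $6T$. This map is affine in the outputs and vanishes at the origin. Hence $\|R_\theta(\xi)\|\le C_0\|\xi\|$ whenever the inputs lie in $\mathbb U$.

A window $\xi_t$ of length $L$ contains an older subwindow $\xi_t'$ and a newer subwindow $\xi''_t$, each of length $6T$. For $\vartheta\in\Theta$, define
$$G_\vartheta=R_\vartheta(\xi_t''),\qquad H_\vartheta=f_\vartheta(R_\vartheta(\xi_t'),u_{t-1}).$$
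Since $\xi'_{t+1}=\xi_t''$, we have $H_\vartheta^+=f_\vartheta(G_\vartheta,u)$ along any sequence. Along trajectories of $\Sigma_\theta$, we also have $H_\theta=x_t$. If $M=1$, the dictionary $(\xi,H_\theta)$ is thus exact, and Proposition 3.2 gives all claims.

In general, stack the blocks into $\zeta=(\xi,H,G)$ and set
$$\Psi=(\xi,\ \omega H,\ \omega^2G),$$
with $\omega\in(0,1]$ chosen below. Then $N=3L+2nM\le5nM$. In the coordinates $\zeta$, the surrogate for $\theta$ is
$$H_\theta^+=f_\theta(H_\theta,u),\qquad H_\vartheta^+=f_\vartheta(G_\vartheta,u)\quad(\vartheta\ne\theta),\qquad G^+=0,$$
and $\xi^+$ is obtained by shifting in $u$ and the output of the state $H_\theta$. Along $\Sigma_\theta$, only the block $G$ has a residual. Since $\|\xi^+\|\le\|\xi\|+|u|+\|x\|$ and $\|x\|\le C_0\|\xi\|$, we obtain
$$\|r\|\le C_1\omega^2(\|\xi\|+|u|), \tag{4.2}$$
where $C_1$ does not depend on $\omega$. This proves (a) with $c=C_1\omega^2$.

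For (b), let $\mu$ return the first loop entry of $H_\theta$. Consider any $z=(\xi,\omega H,\omega^2G)\in\mathbb R^N$ and any residual allowed in (b). We have $\|z\|\le\|\xi\|+\omega\|\zeta\|$ and $|u|\le\|\zeta\|$. In the coordinates $\zeta$, the residual therefore splits into two parts:

- a perturbation of $G^+$ of norm at most $C_1(\|\xi\|+|u|)$;
- a perturbation of $\zeta^+$ of norm at most $C_2\omega\|\zeta\|$, with $C_2$ independent of $\omega$.

Without the second part, the closed loop is a cascade that does not depend on $\omega$. The pair $(\xi,H_\theta)$ evolves as in Proposition 3.2. It drives $G$, and these blocks together drive the remaining $H_\vartheta$.

Start from the form in Proposition 3.2(b) and apply Lemma 2.3 twice with $S=0$. This gives a contracting form $V$ in $\zeta$ with $|u|\le1$ on $\{V\le1\}$. The blocks $G$ and $H$ are bounded on histories of size at most $1/n$, so small weights ensure $V\le1$ there. The second part of the residual increases $\sqrt{V(\zeta^+)}$ by at most $O(\omega)\sqrt{V(\zeta)}$. Hence $V$ remains contracting for small $\omega$, simultaneously for the finitely many $\theta\in\Theta$. Rewriting $V$ in terms of $z$ proves (b).

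By (a) and (b), the true closed loop converges with admissible inputs from every history with $V(\Psi(\xi))\le1$. This gives the certificate in (c). The feedback equals $u_t=w_t$ along $\Sigma_\theta$, so Proposition 3.2(a) gives stabilization. The prediction claim follows from (4.2) for small $\omega$. ∎

For $\rho\le1/n$, the least size of a dictionary that certifies radius $\rho$ for $M$ given plants thus lies between $M^{1/4}$ and $5nM$. For the whole family it is $2^{\Theta(n)}$. For prediction, the two bounds differ only by the factor $10n$.

Theorem 4.6 is an existence result, and its decrease condition holds on an ellipsoid. We do not claim that least squares returns this surrogate, or that the global sum-of-squares program of Strässer et al. (2026) is feasible for it. The lower bounds cover both regional and global designs.

**Remark 4.7.** Within the family, the right dictionary is easy to find from noise-free data. Start $\Sigma_\theta$ at rest and apply $u_0=u_{T-\ell-4i+2}=\Delta$, with $0<\Delta\le1$ and zero input otherwise. Then $s_T=-\lambda^2\Delta$, and (3.4) gives $y_{T+1,2}=4\theta_i\Delta^2/\nu$. Hence $q$ short experiments determine $\theta$, and with it an exact dictionary of size at most $5n$.

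This bears on the comparison proposed in Strässer et al. (2026, Remark 4.6). Our plants are already bilinear, so bilinearizing first costs nothing. Theorem 4.2(i) still applies to every subsequent input-output surrogate whose regressors are fixed in advance. Exchanging the two steps helps only if the regressors are then built from the identified model.

## 5. Conclusion

We showed that replacing the state by a window of inputs and outputs can raise the necessary size of a plant-independent Koopman dictionary from $n$ to $2^{\Theta(n)}$. This occurs for bilinear plants that are uniformly observable with polynomial conditioning. For these plants, no choice of observables, delay length, data, or error bounds gives a quadratic certificate for the prescribed region at subexponential size. A dictionary adapted to the plant does so at linear size. An order reduction scheme that covers such plants must therefore adapt the observables to the data. Whether this can be done efficiently from noisy data, for all well-conditioned uniformly observable bilinear plants, is a natural next question.
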